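# Sharp extension bounds for monotone Lipschitz variational inequalities in $L_p$, $1<p<2$, and the subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for the subgradient extragradient method assume that the operator is Lipschitz on the whole space, although the variational inequality involves only its values on the feasible set. We measure what this assumption excludes. In infinite-dimensional $L_p$, $1<p<2$, we construct a monotone bounded linear operator on the unit ball of a subspace such that no operator on $L_p$ defining the same variational inequalities is Hölder of order greater than $p/2$, and no monotone one is Hölder of order greater than $p-1$. On bounded feasible sets, the first exponent is attained for every Lipschitz operator and the second for every inverse strongly monotone operator. For $\mu$-strongly monotone $L$-Lipschitz operators, the worst-case global Lipschitz constant has order $L^2/\mu$. A Lipschitz reformulation can fail to exist in every 2-uniformly convex space that is not a weak Hilbert space. We also show that an inertial Bregman method needs Lipschitz continuity only on the feasible set if one more projection per step is allowed.

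**Keywords** Monotone map · Lipschitz extension · Hölder exponent · Bregman distance · Subgradient extragradient method

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 46B20

## 1 Introduction

Let $E$ be a real reflexive Banach space, $C\subset E$ a nonempty closed convex set and $A:C\to E^*$ a map. The variational inequality problem, which goes back to Lions and Stampacchia [15], asks for a point of
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Write $X_C$ for the closed linear span of $C-C$. The map $A$ is called

1. monotone, if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
2. $\mu$-strongly monotone, if this pairing is at least $\mu\|x-y\|^2$, where $\mu>0$;
3. inverse strongly monotone along $C$, if it is at least $\nu\|(Ax-Ay)|_{X_C}\|^2$ for some $\nu>0$.

Every inverse strongly monotone map in the usual sense has the third property.

The extragradient method of Korpelevich [12] evaluates $A$ only on $C$. Censor, Gibali and Reich [7] replaced its second projection by a projection onto a half-space. The iterates then leave $C$, and the operator is assumed to be Lipschitz on the whole space. Khan et al. [11] studied an inertial version in 2-uniformly convex, uniformly smooth spaces. Ali et al. [1] considered the following Bregman version, for an operator $B:E\to E^*$ and a Bregman demigeneralized map $T$:
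$$
\begin{cases}
w_n=\nabla f^*((1-\sigma_n)\nabla f(x_n)+\sigma_n\nabla f(x_{n-1})),\\
y_n=P^f_C\nabla f^*(\nabla f(w_n)-\lambda Bw_n),\\
T_n=\{z\in E:\langle\nabla f(w_n)-\lambda Bw_n-\nabla f(y_n),z-y_n\rangle\le0\},\\
z_n=P^f_{T_n}\nabla f^*(\nabla f(w_n)-\lambda By_n),\\
v_n=\nabla f^*((1-\alpha_n)\nabla f(z_n)+\alpha_n\nabla f(Tz_n)),\\
x_{n+1}=\nabla f^*(\delta_n\nabla f(x_n)+\beta_n\nabla f(v_n)+\gamma_n\nabla f(u)).
\end{cases}\tag{1.1}
$$
In [1, Theorem 3.3] the operator is given on $C$ but is required to be $L$-Lipschitz on $E$, and $\lambda<\alpha/L$. The constant $\alpha$ enters the proof through the inequality
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac\alpha2\|x-y\|^2.\tag{1.2}$$
As $f$ is also bounded on bounded sets, a sublevel set of $f(x)+f(-x)$ is the unit ball of an equivalent 2-uniformly convex norm. We therefore work mainly in 2-uniformly convex spaces.

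In a Hilbert space the global Lipschitz assumption excludes no problem, because $A\circ P_C$ has the same Lipschitz constant as $A$. To ask the same question in Banach spaces, one should allow every change of $A$ that leaves the problem unchanged.

**Definition 1.1** A map $B:E\to E^*$ *represents* $A:C\to E^*$ if $Bx-Ax$ annihilates $X_C$ for every $x\in C$. We put
$$\omega_B(t)=\sup\{\|Bx-By\|:x,y\in E,\ \|x-y\|\le t\}.$$

**Remark 1.2** Every extension of $A$ represents $A$. Moreover, $B$ represents $A$ if and only if $VI(C,B-b)=VI(C,A-b)$ for all $b\in E^*$. For the "if" part, fix $x\in C$ and take $b=Ax$ and then $b=Bx$.

Much is known about extension without monotonicity. For $2\le p<\infty$, Lipschitz maps from subsets of $L_p$ into $L_p^*$ have Lipschitz extensions, by Ball's extension theorem and the work of Naor, Peres, Schramm and Sheffield [20]. For $1<p<2$, Naor [19] showed that $p/2$ is the critical exponent for extending Hölder maps from arbitrary subsets of $L_p$ into a Hilbert space. That result imposes neither convexity of the domain nor monotonicity.

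Lindenstrauss' linearization theorem [13] and the uncomplemented Hilbertian subspaces of $L_p$ found in [4] give linear maps without Lipschitz extensions. One can make such a map monotone by placing its range in the annihilator of its domain, but it is then represented by $B=0$. Thus this argument gives no obstruction for variational inequalities.

In this paper we prove lower bounds that hold for all representatives (Theorems 3.4 and 3.7). In $L_p$, $1<p<2$, they give the exact exponents $p/2$ and $p-1$ and the exact order $L^2/\mu$ described in the abstract (Corollary 3.6). So the global Lipschitz assumption of [1] cannot be removed by reformulating the operator. In Section 4 we replace it by a weaker condition, which every Lipschitz map on $C$ can be extended to satisfy.

## 2 Preliminaries

We write $|\cdot|$ and $(\cdot,\cdot)$ for Euclidean norms and inner products, and $p(E)$ for the supremum of the Rademacher types of $E$. Subspaces are closed. If $E$ is 2-uniformly convex, there is $c>0$ such that (see [3])
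$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2c\|y\|^2\qquad(x,y\in E),\tag{2.1}$$
$$\|x^*+y^*\|^2+\|x^*-y^*\|^2\le2\|x^*\|^2+2c^{-1}\|y^*\|^2\qquad(x^*,y^*\in E^*).\tag{2.2}$$

**Lemma 2.1** [9, 16, 21] *Let $E$ be infinite-dimensional and uniformly convex, and let $p=p(E)$. There is $K\ge1$ such that, for all $m,n$, every subspace $E_0$ of finite codimension and every finite-dimensional subspace $Z$:*

(a) *there is a linear map $U:\mathbb R^m\to E_0$ with $\frac12\|y\|_p\le\|Uy\|\le\|y\|_p$;*

(b) *there are linear maps $V:\ell_2^n\to E_0$ and $W:E\to\ell_2^n$ with $\|V\|\le1$, $\|W\|\le K$, $WV=I$ and $W(Z)=0$.*

Part (a) is the Maurey–Pisier theorem applied to $E_0$. For $E_0=E$ and $Z=0$, part (b) is due to Figiel, Tomczak-Jaegermann and Pisier. In general, start in a larger dimension, restrict $V$ to an $n$-dimensional subspace of $V^{-1}(E_0)\cap W(Z)^\perp$, and compose $W$ with the orthogonal projection onto that subspace.

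**Lemma 2.2** [10] *There is $\kappa_0\in(0,1]$ such that, for every $n$ and $m=2n$, some $n$-dimensional subspace $Y\subset\mathbb R^m$ satisfies*
$$\kappa_0m^{1/p-1/2}|h|\le\|h\|_p\le m^{1/p-1/2}|h|\qquad(h\in Y,\ 1\le p\le2).$$

Kashin's theorem is the case $p=1$, and Hölder's inequality gives the other cases.

**Lemma 2.3** [24] *Let $E$ be 2-uniformly convex and $p$-uniformly smooth, where $1<p\le2$. Put $q=p/(p-1)$, and let $J_p:E\to E^*$ be the derivative of $\|\cdot\|^p/p$. Then $J_p$ is bijective, and there is $c_1>0$ such that $\Delta(a,a')=\langle J_pa-J_pa',a-a'\rangle$ satisfies*
$$\Delta(a,a')\ge c_1R^{p-2}\|a-a'\|^2\qquad(\|a\|,\|a'\|\le R),\tag{2.3}$$
$$\Delta(a,a')\ge c_1\|J_pa-J_pa'\|^q\qquad(a,a'\in E).\tag{2.4}$$

**Lemma 2.4** [13], [5, Chapter 7] *If $\Psi:E\to\ell_2^n$ is $\ell$-Lipschitz and agrees with a linear map $S:X\to\ell_2^n$ on the unit ball of a subspace $X$, then $S$ has a linear extension to $E$ of norm at most $\ell$.*

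The usual statement assumes agreement on all of $X$. To reduce to it, take a pointwise cluster point of $r\Psi(\cdot/r)$ as $r\to\infty$.

A *weak Hilbert space* is a space of weak type 2 and weak cotype 2 [22]. A 2-uniformly convex space has cotype 2, so it is a weak Hilbert space as soon as it has weak type 2.

**Lemma 2.5** [17] *Suppose there is $\Theta$ such that every linear map of norm at most one from a finite-dimensional subspace of $E$ into any $\ell_2^n$ has a linear extension to $E$ of norm at most $\Theta$. Then $E$ has weak type 2.*

Finally, $\omega=\omega_B$ is nondecreasing and subadditive. Hence
$$\omega(s)\le(1+s/t)\,\omega(t)\qquad(s\ge0,\ t>0).\tag{2.5}$$

## 3 Main Results

We begin with a finite-dimensional problem on the graph of a small operator into a Euclidean space. Graphs of this kind were used by Lindenstrauss and Tzafriri [14] for the complemented subspace problem.

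Fix $1<p<2$, $0<\tau\le\kappa_0/4$ and $m=2n$. Let $Y$ be as in Lemma 2.2, with its Euclidean norm, and put $\Lambda=m^{1/p-1/2}$. Let $U:\mathbb R^m\to E$, $V:Y\to E$ and $W:E\to Y$ satisfy the norm bounds of Lemma 2.1, with $WV=I$ and $WU=0$. Define
$$\Gamma h=\Lambda^{-1}Uh+\tau Vh,\qquad X_{\tau,m}=\Gamma(Y),\qquad A_{\tau,m}(\Gamma h)=W^*h.\tag{3.1}$$

**Lemma 3.1** *We have $\frac{\kappa_0}4|h|\le\|\Gamma h\|\le2|h|$ and*
$$\langle A_{\tau,m}\Gamma h,\Gamma h'\rangle=\tau(h,h').\tag{3.2}$$
*Thus $A_{\tau,m}:X_{\tau,m}\to E^*$ is symmetric and $\frac\tau4$-strongly monotone, and its norm is at most $L_0:=4K/\kappa_0$.*

*Proof* By Lemma 2.2, $\frac{\kappa_0}2|h|\le\Lambda^{-1}\|Uh\|\le|h|$. Also $\|\tau Vh\|\le\frac{\kappa_0}4|h|$ and $W\Gamma=\tau I$. All the assertions follow. □

The next lemma is the main estimate.

**Lemma 3.2** *Let $B:E\to E^*$ be uniformly continuous and represent $A_{\tau,m}$ on the unit ball of $X_{\tau,m}$. Put $\omega=\omega_B$. Then, for every $\varepsilon>0$,*
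$$\tau\le12\,\omega(\varepsilon)+\frac{2\tau^2}\varepsilon\,\omega(\varepsilon)+\frac{16\,m^{1/2}}{\varepsilon}\,\omega(\varepsilon m^{-1/p}).\tag{3.3}$$
*If $B$ is monotone on $E$, then also*
$$\frac\tau2\le48\,\varepsilon\,\omega(\varepsilon)+\frac{4\tau^2}\varepsilon\,\omega(\varepsilon)+\frac{8\,m^{1-1/p}}{\varepsilon}\,\omega(\varepsilon m^{-1/p}).\tag{3.4}$$

*Proof* We smooth $B$ and estimate its divergence along $X_{\tau,m}$ from both sides. Put
$$t=\varepsilon m^{-1/p},\qquad t'=\varepsilon n^{-1/2}\ge t,\qquad\rho=\omega(t)/t.$$
Let $g$ and $g'$ be independent standard Gaussian vectors in $\mathbb R^m$ and $Y$, and set $\xi=tUg+t'Vg'$. Since $\|\xi\|\le\varepsilon(|g|/\sqrt m+|g'|/\sqrt n)$, we have $\mathbb E\|\xi\|^2\le4\varepsilon^2$. By (2.5),
$$\mathbb E\,\omega(\|\xi\|)\le3\omega(\varepsilon),\qquad\mathbb E\big[\|\xi\|\,\omega(\|\xi\|)\big]\le6\varepsilon\,\omega(\varepsilon).\tag{3.5}$$

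The vector $\xi$ is a nondegenerate Gaussian in $G=U(\mathbb R^m)\oplus V(Y)$, and $B$ grows at most linearly. So $\bar B(x)=\mathbb EB(x+\xi)$ is continuously differentiable on $G$. Define $\Phi:Y\to Y$ by $\Phi(h)=\Gamma^*\bar B(\Gamma h)$, and let $d$ be the mean of $n^{-1}\operatorname{div}\Phi$ over the ball $|h|\le\frac12$. By the divergence theorem, $d$ is four times the mean of $(\Phi(h),h)$ over the sphere $|h|=\frac12$.

On this sphere $\|\Gamma h\|\le1$, and $\langle B\Gamma h,\Gamma h\rangle=\tau/4$ by (3.2). Hence (3.5) gives
$$d\ge\tau-12\,\omega(\varepsilon).\tag{3.6}$$

Now let $M:G\to E^*$ be the derivative of $\bar B$ at a point $x\in G$. Differentiating the Gaussian density, we get
$$MUy=t^{-1}\mathbb E[(g,y)B(x+\xi)],\qquad MVh=t'^{-1}\mathbb E[(g',h)B(x+\xi)].$$
Let $e_1,\dots,e_m$ be the coordinate vectors. The vector $\xi-tg_iUe_i$ is independent of $g_i$, so we may subtract $B(x+\xi-tg_iUe_i)$ inside the first expectation when $y=e_i$. With (2.5), this gives
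$$\|MUe_i\|\le t^{-1}\mathbb E\big[|g_i|\,\omega(t|g_i|)\big]\le2\rho.\tag{3.7}$$
The same argument in the direction of a unit vector $h\in Y$ gives
$$\|MVh\|\le2\omega(t')/t'\le4\rho.\tag{3.8}$$
If $h_1,\dots,h_n$ is an orthonormal basis of $Y$, then
$$\begin{aligned}\sum_k\langle MVh_k,Vh_k\rangle&=t'^{-1}\,\mathbb E\langle B(x+\xi)-B(x+tUg),Vg'\rangle\\&\le t'^{-1}\,\mathbb E\big[|g'|\,\omega(t'|g'|)\big]\le\frac{2n\,\omega(\varepsilon)}\varepsilon.\end{aligned}\tag{3.9}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $Y$. We have
$$\sum_kh_k\otimes h_k=\sum_ie_i\otimes\Pi e_i=\sum_i\Pi e_i\otimes e_i.$$
Taking $x=\Gamma h$ and using (3.7)–(3.9), we obtain
$$\begin{aligned}\operatorname{div}\Phi(h)&=\sum_k\langle M\Gamma h_k,\Gamma h_k\rangle\\
&=\frac1\Lambda\sum_i\langle MUe_i,\Gamma\Pi e_i\rangle+\frac\tau\Lambda\sum_i\langle MV\Pi e_i,Ue_i\rangle+\tau^2\sum_k\langle MVh_k,Vh_k\rangle\\
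&\le\frac{8m\rho}\Lambda+\frac{2n\tau^2\omega(\varepsilon)}\varepsilon.\end{aligned}$$
Since $m=2n$ and $\rho/\Lambda=m^{1/2}\omega(t)/\varepsilon$, this and (3.6) prove (3.3).

Suppose now that $B$ is monotone. For $|h|=\frac12$, take expectations in
$$\langle B(\Gamma h+\xi)-B(\tfrac12\Gamma h),\tfrac12\Gamma h+\xi\rangle\ge0.$$
Using $\mathbb E\xi=0$, (3.2) and (3.5), we find
$$\tfrac12(\Phi(h),h)\ge\frac\tau{16}-\mathbb E\langle B(\Gamma h+\xi)-B(\Gamma h),\xi\rangle\ge\frac\tau{16}-6\varepsilon\,\omega(\varepsilon).$$
Therefore $d\ge\tau/2-48\varepsilon\,\omega(\varepsilon)$.

The map $\bar B$ is monotone, so the quadratic form $Q(v)=\langle Mv,v\rangle$ is nonnegative. In particular $Q(v+v')\le2Q(v)+2Q(v')$. Completing $(h_k)$ to an orthonormal basis of $\mathbb R^m$ shows that
$$\sum_kQ(Uh_k)\le\sum_iQ(Ue_i)\le2m\rho.$$
Consequently
$$\operatorname{div}\Phi\le\frac{4m\rho}{\Lambda^2}+\frac{4n\tau^2\omega(\varepsilon)}\varepsilon.$$
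Since $\rho/\Lambda^2=m^{1-1/p}\omega(t)/\varepsilon$, inequality (3.4) follows. □

By a *block* we mean a pair $(X',A')$, where $X'\subset E$ is a finite-dimensional subspace and $A':X'\to E^*$ is linear and monotone. A family of blocks is *movable* if, for every $E_0$ of finite codimension and every finite-dimensional $Z$, it contains a block with $X'\subset E_0$ and $A'(X')\subset Z^\perp$.

**Lemma 3.3** *Let $E$ be 2-uniformly convex. Let $\mathcal F_1,\mathcal F_2,\dots$ be movable families whose operators have a common norm bound. Then one can choose $(X_j,A_j)\in\mathcal F_j$ so that the $A_j$ are restrictions of one monotone bounded linear operator $A:X\to E^*$, where $X$ is the closed span of the $X_j$. If all $A_j$ are symmetric, so is $A$.*

*Proof* Suppose that the blocks with index less than $j$ have been chosen. Let $S_j$ be the sum of their domains and $S_j'$ the sum of their ranges. Given $\eta>0$, a finite almost norming set for $S_j$ gives a subspace $E_0$ of finite codimension with
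$$\|z+x\|\ge(1-\eta)\|z\|\qquad(z\in S_j,\ x\in E_0).$$
In the same way, there is a finite-dimensional $Z\subset E$ such that this inequality holds for $z^*\in S'_j$ and $x^*\in Z^\perp$. We may assume that $S_j'$ annihilates $E_0$ and that $Z\supset S_j$.

Apply (2.1) to $z+x/2$ and $x/2$, and (2.2) to $z^*$ and $x^*$. For small $\eta$ we get
$$\|z+x\|^2\ge(1-2^{-j})\|z\|^2+\tfrac c2\|x\|^2,\qquad\|z^*+x^*\|^2\le(1+2^{-j})\|z^*\|^2+\tfrac2c\|x^*\|^2.$$
Choose $(X_j,A_j)\in\mathcal F_j$ for this $E_0$ and $Z$. By induction, there are constants $c_2,c_3$ such that all finite sums with $x_j\in X_j$ satisfy
$$\Big\|\sum A_jx_j\Big\|^2\le c_2\sum\|x_j\|^2\le c_3\Big\|\sum x_j\Big\|^2.$$
So $A(\sum x_j)=\sum A_jx_j$ defines a bounded operator on $X$. By construction $\langle A_ix_i,x_j\rangle=0$ for $i\ne j$, which gives monotonicity and the assertion on symmetry. □

We can now prove the lower bounds.

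**Theorem 3.4** *Let $E$ be an infinite-dimensional 2-uniformly convex space with $p=p(E)<2$. There are a subspace $X$, with unit ball $C$, and a symmetric monotone bounded linear operator $A:X\to E^*$, inverse strongly monotone along $C$, such that:*

(i) *every $B$ representing $A|_C$ satisfies $\liminf_{t\to0}\omega_B(t)/t^{p/2}>0$;*

(ii) *every monotone $B$ representing $A|_C$ satisfies $\liminf_{t\to0}\omega_B(t)/t^{p-1}>0$.*

*Moreover, there is $c_E>0$ with the following property.*

(iii) *Whenever $L/\mu$ is sufficiently large, some $\mu$-strongly monotone, $L$-Lipschitz, symmetric linear operator on the unit ball of a finite-dimensional subspace has no representative with Lipschitz constant less than $c_EL^2/\mu$.*

*Proof* For fixed $\tau$ and $m$, the blocks (3.1) form a movable family. Indeed, choose $U$ by Lemma 2.1(a), and then apply Lemma 2.1(b) with $Z+U(\mathbb R^m)$ in place of $Z$. Apply Lemma 3.3 to these families, for all $\tau=2^{-i}\le\kappa_0/4$ and all $m=2^l\ge2$. This gives $X$ and $A$. The Cauchy–Schwarz inequality for the form $\langle Ax,y\rangle$ yields
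$$\|(Ax)|_X\|^2\le\|A\|\,\langle Ax,x\rangle,$$
so $A$ is inverse strongly monotone along $C$.

Let $B$ represent $A|_C$, and put $\omega=\omega_B$. Then $B$ represents each chosen block on its unit ball. If $\liminf_{t\to0}\omega(t)/t^\theta=0$ for some $\theta>0$, then $B$ is uniformly continuous. Since $\omega$ is nondecreasing, the lower limit is then also zero along every geometric sequence tending to zero.

(i) Suppose this happens with $\theta=p/2$. Since $p/2>1/2$, we can fix $\tau=2^{-i}\le\kappa_0/4$ with $14\,\omega(\tau^2)\le\tau/2$. Use (3.3) with $\varepsilon=\tau^2$, and write $t_l=\tau^22^{-l/p}$. We get
$$\frac\tau2\le16\,\tau^{p-2}\,\frac{\omega(t_l)}{t_l^{p/2}}\qquad\text{for all }l\ge1,$$
a contradiction.

(ii) Suppose it happens with $\theta=p-1$ and $B$ monotone. Fix $\tau=2^{-i}\le\kappa_0/4$ with $52\,\omega(\tau)\le1/4$. Use (3.4) with $\varepsilon=\tau$, and write $t_l=\tau2^{-l/p}$. We get
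$$\frac\tau4\le8\,\tau^{p-2}\,\frac{\omega(t_l)}{t_l^{p-1}}\qquad\text{for all }l\ge1,$$
again a contradiction.

(iii) Take one block with $\Lambda\ge16/\tau^2$, which is possible because $p<2$. If it has an $\ell$-Lipschitz representative, letting $\varepsilon\to0$ in (3.3) gives $\tau\le2\tau^2\ell+16\ell/\Lambda$. Hence
$$\ell\ge\frac1{3\tau}.\tag{3.10}$$
For $L/\mu\ge16L_0/\kappa_0$, put $\tau=4L_0\mu/L$. By Lemma 3.1, $(L/L_0)A_{\tau,m}$ is $L$-Lipschitz and $\mu$-strongly monotone. By (3.10), its representatives have Lipschitz constant at least $L^2/(12L_0^2\mu)$. □

We turn to the matching upper bounds. Part (i) below is essentially Björnestål's estimate for metric projections [6]. Part (ii) adapts Minty's device [18]; for jets of convex functions, a related extension theorem is in [2]. The fact, used in (iii), that positive operators produce complemented Hilbertian subspaces appears in [8].

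**Theorem 3.5** *Let $C$ be a nonempty closed convex subset of a reflexive space $E$, and let $A:C\to E^*$ be $L$-Lipschitz. In* (i) *and* (ii)*, assume also that $C$ is bounded and that $E$ is 2-uniformly convex and $p$-uniformly smooth, where $1<p\le2$.*

(i) *The map $A$ has an extension to $E$ that is Hölder of order $p/2$.*

(ii) *If $A$ is inverse strongly monotone along $C$, it has a monotone representative that is Hölder of order $p-1$ on $E$.*

(iii) *If $A$ is $\mu$-strongly monotone, it has an $(L^2/\mu)$-Lipschitz extension to $E$.*

*Proof* (i) Let $P$ be the metric projection onto $C$. Take $x,x'$ in a ball centred at zero that contains $C$, and put $a=x-Px$, $a'=x'-Px'$. The optimality conditions give $\langle J_pa-J_pa',Px-Px'\rangle\ge0$. Hence
$$\Delta(a,a')\le\|J_pa-J_pa'\|\,\|x-x'\|.$$
By (2.4), $\Delta(a,a')\le c_1^{1-p}\|x-x'\|^p$. By (2.3), $I-P$, and therefore $P$, is Hölder of order $p/2$ on the ball. Compose $A\circ P$ with the radial retraction onto the ball, which is 2-Lipschitz.

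(ii) For $x\in C$, let $a(x)$ minimize $\|a\|^p/p-\langle Ax,a\rangle$ over $X_C$. Then $J_pa(x)-Ax$ annihilates $X_C$, and $\|a(x)\|^{p-1}\le\|Ax\|$ is bounded on $C$. For $a=a(x)$ and $a'=a(x')$,
$$\Delta(a,a')=\langle Ax-Ax',a-a'\rangle\le\|(Ax-Ax')|_{X_C}\|\,\|a-a'\|.$$
By (2.3), there is $s>0$, independent of $x$ and $x'$, such that
$$s\Delta(a,a')\le\nu\|(Ax-Ax')|_{X_C}\|^2\le\langle J_pa-J_pa',x-x'\rangle.$$
Thus $\{(J_pa(x),\,x-sa(x)):x\in C\}$ is a monotone subset of $E^*\times E$. Extend it to a maximal monotone operator $N$. The sum $N+sJ_p^{-1}$ is maximal monotone and coercive, hence surjective [23]. For its inverse $B$, inequality (2.4) gives
$$\langle Bx-Bx',x-x'\rangle\ge sc_1\|Bx-Bx'\|^q.$$
So $B$ is single-valued, monotone and Hölder of order $1/(q-1)=p-1$. On $C$ we have $Bx=J_pa(x)$, so $B$ represents $A$.

(iii) We may assume $0\in C$. For a finite set $S\subset C$ containing zero, the restriction of $A$ to $\operatorname{conv}S$ is differentiable at some relative interior point, because $E^*$ is reflexive [5, Chapter 6]. Its derivative $D_S:\operatorname{span}S\to E^*$ satisfies
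$$\|D_S\|\le L,\qquad\langle D_Sh,h\rangle\ge\mu\|h\|^2.$$
A pointwise weak cluster point of the net $(D_S)$ extends to a linear map $D:X_C\to E^*$ with the same two properties. In particular, $X_C$ is isomorphic to a Hilbert space.

Apply the Lions–Stampacchia theorem [15] to the bounded coercive form $(y,h)\mapsto\langle Dh,y\rangle$. For each $x\in E$ it gives a unique $Rx\in C$ with
$$\langle D(z-Rx),Rx-x\rangle\ge0\qquad(z\in C).$$
By uniqueness, $R$ is the identity on $C$. Adding the inequalities for $x$ and $x'$, with $h=Rx-Rx'$, gives
$$\mu\|h\|^2\le\langle Dh,h\rangle\le\langle Dh,x-x'\rangle\le L\|h\|\,\|x-x'\|.$$
Hence $A\circ R$ is the required extension. □

**Corollary 3.6** *Let $1<p<2$, and let $E$ be an infinite-dimensional $L_p$ space or the Schatten class $S_p$. The exponents $p/2$ and $p-1$ and the order $L^2/\mu$ in Theorem 3.5 are optimal, even if arbitrary representatives are allowed in* (i) *and* (iii)*. They are already optimal for symmetric monotone linear operators.*

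*Proof* These spaces are 2-uniformly convex and $p$-uniformly smooth [3]. They contain $\ell_p$, so $p(E)=p$. Apply Theorem 3.4. □

For the failure of Lipschitz continuity alone, the assumption $p(E)<2$ can be weakened.

**Theorem 3.7** *Let $E$ be 2-uniformly convex and not a weak Hilbert space. Then some monotone bounded linear operator on the unit ball of a subspace of $E$ has no Lipschitz representative.*

*Proof* Fix $\tau\in(0,1)$, a subspace $E_0$ of finite codimension $k$, and a finite-dimensional $Z$. We claim that there are a finite-dimensional $G\subset E_0$ and a linear map $S:G\to\ell_2^n$ with $\|S\|\le1$, all of whose linear extensions to $E$ have norm greater than $1/\tau$.

Otherwise, take any map as in Lemma 2.5 and extend its restriction to $E_0$ with norm at most $1/\tau$. On the original domain, the two maps differ by an operator of rank at most $k$. Applying the Hahn–Banach theorem to each coordinate extends this difference with norm at most $\sqrt k(1+1/\tau)$. By Lemma 2.5, $E$ would be a weak Hilbert space. This proves the claim.

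Choose $V,W$ by Lemma 2.1(b) for $\ell_2^n\oplus\ell_2^n$, with $W(Z+G)=0$. Write $V(h,z)=V_1h+V_2z$. On the subspace
$$X'=\{v=x+\tau V_1Sx+V_2z:x\in G,\ z\in\ell_2^n\}$$
define $A'v=W^*(Sx,\ \sqrt\tau Sx+z)$. Then
$$\langle A'v,v\rangle=\tau|Sx|^2+\sqrt\tau\,(Sx,z)+|z|^2\ge0.$$
Since $x=v-VWv$ and $|z|\le K\|v\|$, we have $\|A'\|\le K(2+3K)$. For each $\tau$, these blocks form a movable family.

Suppose that $B$ represents $A'$ on the unit ball of $X'$ and has Lipschitz constant $\ell\le1/(2\sqrt\tau)$. As the range of $V_2$ lies in $X'$, we have $V_2^*Bv=\sqrt\tau Sx+z$ on that ball. Lemma 2.4 gives a linear map $R:E\to\ell_2^n$ with $\|R\|\le\ell$ and $R(x+\tau V_1Sx)=\sqrt\tau Sx$ for $x\in G$. Then
$$\tau^{-1/2}(I-\sqrt\tau RV_1)^{-1}R$$
extends $S$ and has norm at most $1/\tau$, a contradiction. It remains to apply Lemma 3.3 with $\tau=2^{-j}$, $j\ge1$. □

**Remark 3.8** The feasible sets in Theorems 3.4(i) and 3.7 must have empty interior, since a bounded convex body is a Lipschitz retract of $E$. Ours lie in proper subspaces. One could run (1.1) inside $X_C$, but each use of $\nabla f^*$ would then involve a Bregman projection onto $X_C$. We do not know whether such examples exist with $X_C=E$, or in 2-uniformly convex weak Hilbert spaces that are not isomorphic to Hilbert spaces.

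## 4 Applications

By Theorem 3.7, the global Lipschitz assumption of [1] excludes monotone Lipschitz problems in every 2-uniformly convex space that is not a weak Hilbert space. By Theorem 3.4(iii), when $p(E)<2$ it can also reduce the permitted step from $\alpha/L$ to the order $\alpha\mu/L^2$. Both losses disappear if the assumption is replaced by
$$\|Bw-By\|^2\le\frac{2L^2}\alpha D_f(y,w)\qquad(w\in E,\ y\in C).\tag{4.1}$$
By (1.2), this holds when $B$ is $L$-Lipschitz on $E$. It also holds for $B=A\circ P_C^f$ whenever $A$ is $L$-Lipschitz on $C$, because $D_f(y,P^f_Cw)\le D_f(y,w)$. This choice costs one more projection per step.

Recall that a map $T$ with fixed point set $F(T)\ne\emptyset$ is $(k,0)$-Bregman demigeneralized if
$$\langle\nabla f(x)-\nabla f(Tx),x-z\rangle\ge(1-k)D_f(x,Tx)\qquad(x\in E,\ z\in F(T)).$$
The proof below follows the plan of [1]. The restriction $k\le0$, the demiclosedness assumption and the bounds on $\alpha_n$ are additional to those stated there.

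**Theorem 4.1** *Let $f:E\to\mathbb R$ satisfy (1.2) and be bounded and uniformly Fréchet differentiable on bounded sets. Let $B$ be monotone on $C$ and satisfy (4.1), and let $0<\lambda<\alpha/L$. Let $T:E\to E$ be $(k,0)$-Bregman demigeneralized with $k\le0$, let $I-T$ be demiclosed at zero, and suppose $\Omega=F(T)\cap VI(C,B)\neq\emptyset$. Let $\sigma_n\in[0,\frac12]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$ satisfy*
$$\delta_n+\beta_n+\gamma_n=1,\quad\gamma_n\to0,\quad\sum\gamma_n=\infty,\quad\liminf\delta_n\beta_n\alpha_n(1-\alpha_n)>0.$$
*Then, for all $x_0,x_1,u\in E$, the sequence (1.1) converges strongly to $x^\dagger=P^f_\Omega u$.*

*Proof* Since $k\le0$, we have $D_f(z,Tx)\le D_f(z,x)$ for $z\in F(T)$. This and Minty's lemma show that $\Omega$ is closed and convex.

Put $d_n=D_f(z_n,y_n)+D_f(y_n,w_n)$. We have $x^\dagger,z_n\in T_n$ and $\langle By_n,y_n-x^\dagger\rangle\ge0$. The projection inequality and the three-point identity give
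$$\begin{aligned}D_f(x^\dagger,z_n)&\le D_f(x^\dagger,w_n)-d_n+\lambda\langle Bw_n-By_n,z_n-y_n\rangle\\&\le D_f(x^\dagger,w_n)-(1-\lambda L/\alpha)d_n,\end{aligned}$$
where the last step uses (4.1) and (1.2).

Put $a_n=D_f(x^\dagger,x_n)$. The function $H(\xi)=D_f(x^\dagger,\nabla f^*(\xi))$ is convex, so $a_{n+1}\le\max\{a_n,a_{n-1},D_f(x^\dagger,u)\}$. Hence all the sequences in (1.1), and $(Tz_n)$, are bounded.

On bounded sets $H$ is uniformly convex [25]; let $\varphi$ be its gauge on a sufficiently large ball. Use the subgradient inequality for $H$ to replace $\nabla f(u)$ by $\nabla f(x^\dagger)$ in the last line of (1.1). With $\theta_n=\beta_n\sigma_n\le\frac12$, we obtain
$$a_{n+1}\le(1-\gamma_n-\theta_n)a_n+\theta_na_{n-1}+\gamma_ns_n-r_n,\tag{4.2}$$
where $s_n=\langle\nabla f(u)-\nabla f(x^\dagger),x_{n+1}-x^\dagger\rangle$ and
$$\begin{aligned}r_n=\beta_n\big[&(1-\lambda L/\alpha)d_n+\alpha_n(1-\alpha_n)\varphi(\|\nabla f(z_n)-\nabla f(Tz_n)\|)\\&+\delta_n\varphi(\|\nabla f(x_n)-\nabla f(v_n)\|)\big].\end{aligned}$$

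Suppose that $r_n\to0$ along a subsequence. Since $\nabla f^*$ is Lipschitz, the mutual distances of $w_n,y_n,z_n,Tz_n,x_{n+1}$ tend to zero along it. Also $Bw_n-By_n\to0$ by (4.1). For $z\in C$,
$$\langle Bz,z-y_n\rangle\ge\langle By_n-Bw_n+\lambda^{-1}(\nabla f(w_n)-\nabla f(y_n)),\,z-y_n\rangle\to0.$$
By Minty's lemma and demiclosedness, the weak cluster points of $x_{n+1}$ along the subsequence lie in $\Omega$. Hence $\limsup s_n\le0$ along it. As $(s_n)$ is bounded and $\gamma_n\to0$, it follows that $\limsup_n(s_n-r_n/\gamma_n)\le0$ for the whole sequence.

Fix $\varepsilon>0$, and put $b_n=\max\{a_n-\varepsilon,0\}$ and $M_n=\max\{b_n,b_{n-1}\}$. For large $n$, (4.2) gives
$$b_{n+1}\le(1-\gamma_n-\theta_n)b_n+\theta_nb_{n-1}.$$
Therefore $M_{n+1}\le M_n$ and $M_{n+2}\le(1-\gamma_n/2)M_n$, so $M_n\to0$. Since $\varepsilon$ is arbitrary, $a_n\to0$, and $x_n\to x^\dagger$ by (1.2). □

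## 5 Examples

**Example 5.1** Let $1<p<2$, $0<\tau\le\kappa_0/4$, and take an even $m$ with $\Lambda=m^{1/p-1/2}\ge16/\tau^2$. Let $E=\ell_p^m\oplus_2Y$ and $f=\frac12\|\cdot\|^2$, so that (1.2) holds with $\alpha=p-1$ [3]. Let $C$ be the unit ball of the subspace $\{(h/\Lambda,\tau h):h\in Y\}$, and let
$$A(y,w)=(0,w/\tau).$$
This is the gradient of $|w|^2/(2\tau)$, and it is the block (3.1) for the coordinate maps $U,V,W$.

On $C$, the Lipschitz constant of $A$ is at most $1/\kappa_0$. On $E$, the same formula has Lipschitz constant $1/\tau$, and by (3.10) no representative has a constant below $1/(3\tau)$. The step size rule of [1] thus requires $\lambda<3(p-1)\tau$, whichever representative is used. Theorem 4.1 with $B=A\circ P^f_C$ allows every $\lambda<(p-1)\kappa_0$, independently of $\tau$.

**Example 5.2** In Theorem 3.5(ii), monotonicity alone is not enough, even in the plane. On $C=[-1,1]\times[0,1]$ let $A(s,r)=(2rs,-s^2)$. This map is Lipschitz, and it is monotone because
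$$\langle A(s,r)-A(s',r'),(s-s',r-r')\rangle=(r+r')(s-s')^2.$$
Here every representative is an extension. Let $B$ be a monotone extension, and write $B(0,-t)=(b_1,b_2)$ for $t>0$. Comparison with the points $(\pm1,0)$ gives $\mp b_1-t(b_2+1)\ge0$, so $b_2\le-1$. Since $B(0,0)=(0,0)$, the map $B$ is discontinuous at the origin.

## References

1. Ali, B., Ugwunnadi, G.C., Lawan, M.S., Khan, A.R.: Modified inertial subgradient extragradient method in reflexive Banach spaces. Bol. Soc. Mat. Mex. **27**, 30 (2021)
2. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018)
3. Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463–482 (1994)
4. Bennett, G., Dor, L.E., Goodman, V., Johnson, W.B., Newman, C.M.: On uncomplemented subspaces of $L_p$, $1<p<2$. Israel J. Math. **26**, 178–187 (1977)
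5. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society, Providence (2000)
6. Björnestål, B.O.: Local Lipschitz continuity of the metric projection operator. Banach Center Publ. **4**, 43–53 (1979)
7. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
8. Drivaliaris, D., Yannakakis, N.: Hilbert space structure and positive operators. J. Math. Anal. Appl. **305**, 560–565 (2005)
9. Figiel, T., Tomczak-Jaegermann, N.: Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math. **33**, 155–171 (1979)
10. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334–351 (1977)
11. Khan, A.R., Ugwunnadi, G.C., Makukula, Z.G., Abbas, M.: Strong convergence of inertial subgradient extragradient method for solving variational inequality in Banach space. Carpathian J. Math. **35**, 327–338 (2019)
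12. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Ekonom. i Mat. Metody **12**, 747–756 (1976)
13. Lindenstrauss, J.: On nonlinear projections in Banach spaces. Michigan Math. J. **11**, 263–287 (1964)
14. Lindenstrauss, J., Tzafriri, L.: On the complemented subspaces problem. Israel J. Math. **9**, 263–269 (1971)
15. Lions, J.L., Stampacchia, G.: Variational inequalities. Commun. Pure Appl. Math. **20**, 493–519 (1967)
16. Maurey, B., Pisier, G.: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Math. **58**, 45–90 (1976)
17. Milman, V.D., Pisier, G.: Banach spaces with a weak cotype 2 property. Israel J. Math. **54**, 139–158 (1986)
18. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
19. Naor, A.: A phase transition phenomenon between the isometric and isomorphic extension problems for Hölder functions between $L_p$ spaces. Mathematika **48**, 253–271 (2001)
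20. Naor, A., Peres, Y., Schramm, O., Sheffield, S.: Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math. J. **134**, 165–197 (2006)
21. Pisier, G.: Holomorphic semi-groups and the geometry of Banach spaces. Ann. Math. **115**, 375–392 (1982)
22. Pisier, G.: Weak Hilbert spaces. Proc. Lond. Math. Soc. **56**, 547–579 (1988)
23. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
24. Xu, Z.B., Roach, G.F.: Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. J. Math. Anal. Appl. **157**, 189–210 (1991)
25. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
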